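# Limits of Privacy for the First and the Last User in Bayesian Time Series Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users follows a Markov chain on a fixed graph, with $d$ free transition probabilities drawn at random. An adversary matches training traces of length $l$ to anonymized traces of length $m$. A given user is known to lose anonymity when $\min(m,l)$ passes $n^{2/d}$. We ask when the first user loses it, and when the last one does, and we determine both thresholds in the exponent for every graph. The first user is exposed at $\min(m,l)=n^{1/\kappa}$, where $\kappa>d/2$ is a maximum over unions of cycles. Below this point all users are anonymous simultaneously, and the smallest anonymity set has size $n^{1+o(1)}/\min(m,l)^{\kappa}$. The last user is governed by the subgraphs in which a chain can get stuck. Because a user's two traces can get stuck in different places, this threshold need not be a function of $\min(m,l)$: training length and observation length can be traded against each other.

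## I. Introduction

Location services and other connected applications collect long traces from their users. A common protection is to replace names by pseudonyms. This protection fails if a trace can be matched statistically to the earlier behavior of its owner, and such attacks succeed on real mobility data modeled by Markov chains [1]. An operator therefore needs to know how long a pseudonym can safely be kept.

Unnikrishnan [2] found asymptotically optimal matching rules for a fixed number of users. Montazeri, Houmansadr and Pishro-Nik [3] let the number $n$ of users grow, drew their parameters from a prior, and revealed the parameters to the adversary. Takbiri, Goeckel, Houmansadr and Pishro-Nik [4] replaced this knowledge by a training trace of length $l$. For observed traces of length $m$ and a model with $d$ free parameters, they located the transition at $\min(m,l)=n^{2/d}$. Dependent Gaussian users are treated in [5].

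The theorems of [4] concern one user, fixed in advance. Their summary describes two regions of the $(m,l)$ plane, one where every user is anonymous and one where none is. This is correct for each user separately, but an adversary may choose a victim after seeing the data. We ask where the two statements hold for all users at once.

Exact recovery of a hidden matching has been studied in other models. Cullina, Mittal and Kiyavash [6] give a spectral sufficient condition for i.i.d. pairs of records, and a converse for tensor powers of a fixed distribution. We use their sufficient condition; their converse does not cover the mixtures considered here. For Gaussian points in $\mathbb R^d$ with noise variance $\sigma^2$, Kunisky and Niles-Weed [7] place perfect recovery at $\sigma^2=n^{-4/d}$ and recovery of most points at $\sigma^2=n^{-2/d}$. Fan, Wee and Yang [8] analyze the posterior at the latter scale for $d=1$. In [7], [8] the noise has the same scale for all points. For a Markov user, the accuracy of each estimated probability depends on where the chain happens to go.

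Our results differ from this work in three ways. First, we find the threshold for the first exposure. It is polynomially smaller than $n^{2/d}$ on every graph. Second, we find the threshold for the last exposure. It can be far larger than the value $n^{4/d}$ suggested by [7], and is $n^{1/2}$ on a grid of any size. Third, the last threshold involves $m$ and $l$ separately. For two communities joined by a bridge, it includes the condition $ml\gg n$.

Section II gives the model and three lemmas. Sections III and IV treat the first and the last user. Section V evaluates the thresholds on examples, and Section VI concludes.

## II. Framework

### A. Models and Metrics

***Data Points Model:*** Fix a strongly connected directed graph $G=(V,E)$, with loops and parallel edges allowed. Let $r=|V|$ and $d=|E|-r\ge1$. Write $i(e)$ for the tail of an edge $e$. The *row* $E_i$ is the set of edges with tail $i$. A parameter $p$ assigns positive probabilities $p(e)$ to the edges, summing to one in each row. The parameters $p_1,\dots,p_n$ are drawn independently from a density $f$ satisfying
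$$0<\delta_1\le f\le\delta_2<\infty$$
on the set of all such $p$, as in [3].

A trace is a walk in $G$, and its length is its number of edges. Its first state has a fixed distribution $\mu$, which may be a point mass. States with $\mu(i)>0$ are *start states*. Let $N_e(x)$ be the number of uses of $e$ by a trace $x$, and put $\nu_i(x)=\sum_{e\in E_i}N_e(x)$. Then
$$P_p(x)=\mu(x_0)\prod_e p(e)^{N_e(x)}.$$
Given $p_u$, user $u$ independently generates a training trace $W_u$ of length $l$ and an actual trace $X_u$ of length $m$. Put $M=\min(m,l)$. The i.i.d. model is the case of one state with one loop per letter.

***Anonymization Mechanism:*** A uniformly random permutation $\Pi$ is drawn, and $Y_{\Pi(u)}=X_u$ is released.

***Adversary Model:*** The adversary knows the model and sees $\mathbf W$ and $\mathbf Y$. Exchanging $\mathbf W$ with $\mathbf Y$ and $\Pi$ with $\Pi^{-1}$ gives the same model with $m$ and $l$ exchanged.

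Let $H_u$ be the entropy of the posterior law of $\Pi(u)$ given the realized $\mathbf W,\mathbf Y$. Perfect anonymity in [4] means $\mathbb E H_1\to\infty$. Below, "w.h.p." means with probability tending to one.

**Definition 1.** The system has *uniform anonymity* if $\min_uH_u\to\infty$ in probability.

**Definition 2.** The system is *fully exposed* if some estimator equals $\Pi$ w.h.p.

### B. Traps

A *trap* is a strongly connected subgraph with at least one edge, identified with its edge set. A *trap union* $F$ is a nonempty union of vertex-disjoint traps. Equivalently, $F$ is nonempty and each of its edges lies on a directed cycle in $F$. An *exit* of $F$ is an edge outside $F$ whose tail is in $V(F)$. Let $\partial F$ be the number of exits, and let $h(F)=|F|-|V(F)|$. Define
$$\kappa=\max_F\Big(\partial F+\tfrac12h(F)\Big),\qquad \lambda=\min_F\Big(2\,\partial F+\tfrac12h(F)\Big),\tag{1}$$
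where $F$ ranges over trap unions. Both $\partial$ and $h$ are nonnegative and additive over components, so $\lambda$ is attained by a trap. Also $\lambda\ge1/2$, since $d\geq1$.

To interpret (1), note that a fraction of about $m^{-\partial F}$ of the users have exit probabilities of order $1/m$. A trace resolves these users into about $m^{h(F)/2}$ cells. Each cell holds about $nm^{-\partial F-h(F)/2}$ users, and about $n^2m^{-2\partial F-h(F)/2}$ pairs share a cell.

For vertex-disjoint traps $A,B$, say that $A$ *blocks* $B$ if every walk from a start state to $V(B)$ meets $V(A)$. Put
$$\partial(A|B)=\partial A+\mathbf 1\{A\text{ blocks }B\}.$$
This is at least $1$, because $G$ is strongly connected.

### C. Preliminary Lemmas

Implicit constants do not depend on $n$, $m$ or $l$. Put $L=\log n$. A trace is *$p$-typical* if
$$\Big|\sqrt{N_e}-\sqrt{\nu_{i(e)}\,p(e)}\Big|\le L\quad\text{for all }e.$$
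In that case $1+N_e$ and $1+\nu_{i(e)}p(e)$ agree within a factor $O(L^2)$. Moreover, $N_e$ and $\nu_{i(e)}p(e)$ agree within a factor $4$ once either exceeds $4L^2$. If a trace is typical for both $p$ and $q$, then
$$\big|\sqrt{p(e)}-\sqrt{q(e)}\big|\le 2L/\sqrt{\nu_{i(e)}}.\tag{2}$$
Two traces are *compatible* if they are typical for a common parameter.

**Lemma 1.** Uniformly in $p$, a trace from $P_p$ of length $n^{O(1)}$ is $p$-typical with probability $1-n^{-\omega(1)}$.

*Proof.* We use the classical stack construction [9]. Each state $i$ has an independent i.i.d. stack of edges from $E_i$, and each visit consumes the next entry. The count of $e$ among the first $k$ entries is binomial with mean $\bar z=kp(e)$. Its Chernoff exponent at $z$ is $z\log(z/\bar z)-z+\bar z\ge(\sqrt z-\sqrt{\bar z})^2$. A violation for given $k$ and $e$ therefore has probability at most $2e^{-L^2}$. Take a union bound over $k$ and $e$. ∎

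For a positive probability law $g$ on permutations, put $R_{uv}(\pi)=g(\pi\circ(u\,v))/g(\pi)$, with $R_{uu}=1$.

**Lemma 2.** For all $K>0$, all users $u$ and all pseudonyms $z$,
$$g\big(\pi(u)=z\big)\le\frac1K+g\Big(\sum_vR_{uv}<K\Big),\qquad 
\max_\pi g(\pi)\le\frac1K+g\Big(\sum_{u<v}R_{uv}<K\Big).$$

*Proof.* Every permutation can be written uniquely as $\pi\circ(u\,v)$ with $\pi(u)=z$. Hence $\sum_{\pi:\pi(u)=z}g(\pi)\sum_vR_{uv}(\pi)=1$, which gives the first bound. The second follows from $g(\pi)\sum_{u<v}R_{uv}(\pi)\le1$. ∎

We will describe a trace by the exponents of its edge counts, in the spirit of the theory of metastability [10]. Call $a:E\to[0,\infty)$ a *profile* if, for every $U\subseteq V$, the maximum of $a$ on the edges entering $U$ equals its maximum on the edges leaving $U$. The *height* of $a$ is $\max_e a_e$. With $b_i=\max_{e\in E_i}a_e$, set
$$\partial a=\sum_e(b_{i(e)}-a_e),\qquad h(a)=\sum_ea_e-\sum_ib_i.$$
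A walk enters and leaves any $U$ equally often, up to one. So every limit of the vector $\log(1+N_e)/\log n$ is a profile. The same holds with $N_e$ replaced by $N_e+\mathbb E_pN_e$.

**Lemma 3.** A function $a$ is a profile if and only if every nonempty set $F_t=\{e:a_e>t\}$, $t\ge0$, is a trap union. A profile of height $y$ satisfies
$$\partial a+\tfrac12h(a)\le\kappa y,\qquad 2\,\partial a+\tfrac12h(a)\ge\lambda y.$$

*Proof.* Suppose $e\in F_t$ lies on no cycle of $F_t$. Let $U$ be the set of states reachable in $F_t$ from the head of $e$. Then $e$ enters $U$ and no edge of $F_t$ leaves $U$, so $a$ is not a profile. The converse holds because a cycle that enters a set also leaves it. Finally, $V(F_t)=\{i:b_i>t\}$. Therefore $\partial a=\int_0^y\partial F_t\,dt$ and $h(a)=\int_0^yh(F_t)\,dt$, and (1) applies. ∎

## III. The First User

### A. Perfect Anonymity Analysis

Below $n^{1/\kappa}$, the adversary cannot identify any user, even one chosen after seeing the data.

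**Theorem 1.** In the model of Section II, suppose that

- $M\le n^{1/\kappa-\alpha}$ for some $\alpha>0$.

Then w.h.p.
$$\max_{u,z}\ \mathbb P\big(\Pi(u)=z\mid\mathbf W,\mathbf Y\big)\le M^{\kappa}\,n^{-1+o(1)}.$$
In particular, the system has uniform anonymity.

*Proof.* By symmetry we may take $m=M$. As in [4], we reveal the parameters $\mathbf P=(p_u)$ to the adversary. The posterior given $(\mathbf P,\mathbf Y)$ has swap ratios
$$R_{uv}(\Pi)=\frac{P_{p_u}(X_v)\,P_{p_v}(X_u)}{P_{p_u}(X_u)\,P_{p_v}(X_v)}.\tag{3}$$
For $v\ne u$, let $\psi(p,x)$ be the mean of $\min(1,R_{uv})$ given $p_u=p$ and $X_u=x$. Thus
$$\psi(p,x)=\int f(q)\sum_{x'}\min\Big\{P_q(x'),\ P_p(x')\frac{P_q(x)}{P_p(x)}\Big\}\,dq.\tag{4}$$
We claim that $\psi(p,x)\ge m^{-\kappa}n^{-o(1)}$, uniformly over all $p$ and all $p$-typical $x$.

***First Step: a box of parameters that resemble $p$.*** Put
$$J_e=N_e(x)+\mathbb E_pN_e,\qquad T_i=1+\sum_{e\in E_i}J_e,\qquad\eta=L^{-3}.$$
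Let $e_i^*$ maximize $p$ on $E_i$, and call the other edges *free*. Let $\mathcal Q$ consist of the parameters $q$ with
$$0\le\sqrt{q(e)}-\sqrt{p(e)}\le\eta/\sqrt{T_{i(e)}}\quad\text{for all free }e.$$
These conditions force $|q(e_i^*)-p(e_i^*)|=O(\eta/\sqrt{T_i})$. Since $p(e_i^*)\ge1/|E|$, for large $n$ every such choice of free coordinates gives a valid parameter, and
$$\chi_i^2:=\sum_{e\in E_i}\frac{(q(e)-p(e))^2}{q(e)}=O(\eta^2/T_i).$$
The chain rule gives $D_{\rm KL}(P_p\|P_q)\le\sum_i\chi_i^2\,\mathbb E_p\nu_i=o(1)$. By Pinsker's inequality, $\sum_{x'}\min(P_p(x'),P_q(x'))\ge1/2$.

Next, the inequality $\log t\ge1-1/t$ gives, with the counts of $x$,
$$\log\frac{P_q(x)}{P_p(x)}\ge\sum_e\big(N_e-\nu_{i(e)}p(e)\big)\frac{q(e)-p(e)}{q(e)}-\sum_i\nu_i\chi_i^2.$$
The last sum is $O(\eta^2)$. For a free $e\in E_i$ we have $q(e)\ge p(e)$ and $N_e-\nu_ip(e)\ge-2L\sqrt{\nu_ip(e)}$. Its term is therefore at least $-2L\sqrt{\nu_i}\,\chi_i=-O(L\eta)$. For $e=e_i^*$ we have $|N_e-\nu_ip(e)|\le3L^2\sqrt{T_i}$, so its term is $O(L^2\eta)$.

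Hence $P_q(x)\ge P_p(x)/2$ on $\mathcal Q$, and (4) gives $\psi(p,x)\ge\frac14\delta_1\operatorname{vol}\mathcal Q$.

***Second Step: the volume of the box.*** The side of $\mathcal Q$ along a free $e\in E_i$ is at least $\eta^2\sqrt{1+T_ip(e)}/T_i$. Typicality and the identity $\mathbb E_pN_e=p(e)\,\mathbb E_p\nu_i$ give $1+J_e=O(L^2)(1+T_ip(e))$. Thus
$$\operatorname{vol}\mathcal Q\ge n^{-o(1)}\prod_{e\text{ free}}\frac{\sqrt{1+J_e}}{T_{i(e)}}.$$
Consider any sequence of pairs $(p,x)$. Pass to a subsequence on which the edges $e_i^*$ are fixed, $m=n^{\gamma+o(1)}$, and $1+J_e=n^{a_e+o(1)}$. Then $a$ is a profile of height $\gamma$, and $T_i=n^{b_i+o(1)}$. Since $a_{e_i^*}\le b_i$, Lemma 3 gives
$$\sum_{e\text{ free}}\big(b_{i(e)}-\tfrac12a_e\big)\le\partial a+\tfrac12h(a)\le\kappa\gamma.$$
The sequence was arbitrary, so the claim follows.

***Third Step: all users at once.*** Given $(p_u,X_u)$, the variables $\min(1,R_{uv})$, $v\ne u$, are i.i.d. When $X_u$ is typical, their sum has mean at least $2K$, for a deterministic $K=n^{1-o(1)}m^{-\kappa}\ge n^{\kappa\alpha-o(1)}$. Let $\mathcal E$ be the event that $\sum_vR_{uv}(\Pi)<K$ for some $u$. Lemma 1 and the Chernoff bound give $\mathbb P(\mathcal E)=n^{-\omega(1)}$.

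Given $(\mathbf P,\mathbf Y)$, the training data are independent of $\Pi$. Apply Lemma 2 to the posterior given $(\mathbf P,\mathbf Y)$, and average over $\mathbf P$ given $(\mathbf W,\mathbf Y)$. For all $u$ and $z$,
$$\mathbb P\big(\Pi(u)=z\mid\mathbf W,\mathbf Y\big)\le1/K+\mathbb P(\mathcal E\mid\mathbf W,\mathbf Y).$$
By Markov's inequality, the last term is at most $1/n$ w.h.p. ∎

### B. No Privacy Analysis

The next theorem shows that both the threshold and the size of the anonymity set in Theorem 1 are tight.

**Theorem 2.** In the model of Section II:

- If $M\ge n^{1/\kappa+\alpha}$ for some $\alpha>0$, an adversary can output $n^{\Omega(1)}$ pairs $(u,z)$ such that w.h.p. all of them satisfy $\Pi(u)=z$.
- If $M=n^{\gamma+o(1)}$ with $0<\gamma\le1/\kappa$, then $\min_uH_u/\log n\to1-\kappa\gamma$ in probability.

*Proof.* In the first case, put $\gamma=1/\kappa+\alpha$ and reduce $M$ to $\lceil n^\gamma\rceil$. In both cases, truncate all traces to length $M$. Let $\mathcal L_u$ be the list of pseudonyms $z$ for which $Y_z$ is compatible with $W_u$. Let $\mathcal T$ be the event that every truncated trace is typical for its owner. It has probability $1-n^{-\omega(1)}$. On $\mathcal T$ we have $\Pi(u)\in\mathcal L_u$ for all $u$, so it suffices to find short lists.

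Let $F$ attain $\kappa$. Let $D=n^\zeta$, where $0<\zeta<\min(\gamma,1/\kappa)$ will be chosen below. Let $\mathcal B_K$ be the set of $p$ with $p(e)\in[1/(KD),K/D]$ on the exits of $F$ and $p(e)\ge1/K$ on all other edges. Fix $K=2|E|$. The expected number of users in $\mathcal B_K$ is of order $nD^{-\partial F}\ge n^{1-\zeta\kappa}$.

***First Step: typical traces visit all of $F$ often.*** Let $x$ be typical for some $q\in\mathcal B_{2K}$. Call a state $i\in V(F)$ *busy* if $\nu_i\gtrsim M$, and a state $i\notin V(F)$ busy if $\nu_i\gtrsim M/D$. We show that all states are busy. Note that $M/D\gg L^2$.

Some state has $\nu_i\ge M/r$, so it is busy. If $i$ is busy, every $e\in E_i$ has $N_e\gtrsim M/D$, and $N_e\gtrsim M$ if $e\in F$. Hence busyness spreads through each component of $F$, and along every edge whose head is outside $V(F)$.

It remains to consider an edge from a busy state that enters a component of $F$ from outside. The walk then leaves this component $\gtrsim M/D$ times. So some exit of the component has $N_e\gtrsim M/D$. As $q(e)\le2K/D$, its tail has $\nu_{i(e)}\gtrsim M$, and the component is busy. By strong connectivity, boundedly many of these steps reach every state.

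***Second Step: compatible users are close.*** Work on $\mathcal T$. Let $p_u\in\mathcal B_K$, and let $W_u$ and $X_v$ both be $q$-typical. The first step gives $\nu_{i(e)}(W_u)\,p_u(e)\gtrsim M/D$ for all $e$. By (2), $q(e)=(1+o(1))p_u(e)$, so $q\in\mathcal B_{2K}$. The first step therefore applies to $X_v$ as well. Using (2) twice,
$$\big|\sqrt{p_v(e)}-\sqrt{p_u(e)}\big|=O(L/\sqrt M)\quad\text{whenever }i(e)\in V(F).\tag{5}$$
This confines $\partial F$ coordinates of $p_v$ to intervals of length $n^{o(1)}/\sqrt{MD}$, and $h(F)$ further coordinates to intervals of length $n^{o(1)}/\sqrt M$. Given $p_u\in\mathcal B_K$, the expected number of $v\ne u$ satisfying (5) is thus at most $n^{1-\theta+o(1)}$, where
$$\theta=\tfrac12(\gamma+\zeta)\,\partial F+\tfrac12\gamma\,h(F).$$

***Third Step: the choice of $\zeta$.*** In the first case, take $\zeta=1/\kappa-\frac12\min(\alpha,1/\kappa)$. Then $\theta>1$. By Markov's inequality, w.h.p. all but a vanishing fraction of the $n^{\Omega(1)}$ users in $\mathcal B_K$ have $|\mathcal L_u|=1$. The adversary outputs all singleton lists.

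In the second case, take $\zeta=\gamma-\varepsilon$ for a small $\varepsilon>0$, so that $\theta=\kappa\gamma-\varepsilon\,\partial F/2$. Then w.h.p. some user has $|\mathcal L_u|\le1+n^{1-\theta+\varepsilon}$. Also, w.h.p. the posterior probability of $\mathcal T$ is at least $1-1/n$, which gives $H_u\le\log|\mathcal L_u|+O(1)$. Letting $\varepsilon\to0$ proves the upper bound. The lower bound is Theorem 1 when $\gamma<1/\kappa$, and is trivial when $\gamma=1/\kappa$. ∎

## IV. The Last User

### A. Residual Anonymity Analysis

There are two obstructions to full exposure. Two users may be stuck in one trap with similar parameters. Alternatively, two users may each have their training trace stuck in one trap and their actual trace in another, whatever their parameters inside the traps.

**Theorem 3.** In the model of Section II, suppose that at least one of the following holds:

- $M=o(n^{2/\lambda})$;
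- $m^{\partial(A|B)}\,l^{\partial(B|A)}=o(n)$ for some vertex-disjoint traps $A,B$.

Then every estimator equals $\Pi$ with probability tending to zero.

*Proof.* Longer traces only help the adversary, so assume $m,l\ge r$. Put $\eta=1/(8|E|)$. By Lemma 2, it suffices to show that $\sum_{u<v}R_{uv}(\Pi)\to\infty$ in probability, for the posterior of an adversary who has at least the stated information. As in [6], [7], we count transpositions.

***First Case: one trap.*** Take $m=M$ and reveal $\mathbf P$, so that (3) holds. Let the trap $F$ attain $\lambda$, and write $h=h(F)$. Let $\xi$ be a shortest path from a start state to $V(F)$.

Set aside one edge of $F$ in each row of $V(F)$. Tile $[\eta,2\eta]^h$ by cubes of side $\eta/\lceil\sqrt m\rceil$. Each cube defines a *cell* of parameters by the following conditions:

- the probabilities of the other $h$ edges of $F$ lie in the cube;
- each exit has probability in $[\eta/m,2\eta/m]$;
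- all remaining edges have probability at least $\eta$.

There are $\asymp m^{h/2}$ cells, each of prior probability $\asymp m^{-\partial F-h/2}$.

Let $p,q$ lie in one cell. Delete the exits and renormalize, obtaining chains $\bar p,\bar q$ on $F$. Their entries are at least $\eta$ and differ by $O(m^{-1/2})$. Their laws over at most $m$ steps from the end of $\xi$ thus have divergence $O(1)$. The Bretagnolle–Huber inequality $\sum\min(P,Q)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$ shows that these laws have overlap $\gtrsim1$.

If $x$ consists of $\xi$ followed by a walk $x'$ in $F$, then $P_p(x)\gtrsim P_{\bar p}(x')$, and likewise for $q$. Consequently
$$\mathbb E\big[\min(1,R_{uv})\mid p_u=p,\ p_v=q\big]\ge\Big(\sum_x\min(P_p(x),P_q(x))\Big)^2\gtrsim1.$$
Let $\Gamma$ be the sum of $\min(1,R_{uv})$ over the pairs $u<v$ that share a cell. Then $\mathbb E\Gamma\asymp n^2m^{-\lambda}\to\infty$. Disjoint pairs are independent, so
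$$\operatorname{Var}\Gamma\le\mathbb E\Gamma+O\big(n^3m^{-3\partial F-h}\big).$$
The relative variance is $O(1/\mathbb E\Gamma+m^{\partial F}/n)$. It vanishes because $m^{2\partial F}\le m^\lambda=o(n^2)$. Hence $\Gamma\to\infty$ in probability.

***Second Case: two traps.*** Choose a path $\xi_A$ from a start state that meets $V(A)$ only at its end. If $B$ does not block $A$, choose it to avoid $V(B)$. Otherwise, reroute it inside $B$ between its first and last visits to $V(B)$, so that it uses exactly one exit of $B$. Define $\xi_B$ in the same way.

Call a user *split* if $X_u$ is $\xi_A$ followed by a walk in $A$, and $W_u$ is $\xi_B$ followed by a walk in $B$. Consider the parameters whose exits from $A$ lie in $[\eta/m,2\eta/m]$, whose exits from $B$ lie in $[\eta/l,2\eta/l]$, and whose other entries are at least $\eta$. They have prior probability $\asymp m^{-\partial A}l^{-\partial B}$. Given such a parameter, the user is split with probability
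$$\gtrsim m^{-\mathbf 1\{A\text{ blocks }B\}}\,l^{-\mathbf 1\{B\text{ blocks }A\}}.$$
By the hypothesis, the number of split users tends to infinity in probability.

The posterior given $(\mathbf W,\mathbf Y)$ is proportional to $\prod_uQ(W_u,Y_{\pi(u)})$, where
$$Q(w,x)=\int f(p)P_p(w)P_p(x)\,dp.$$
With $f$ replaced by $1$, this integral factors over rows. Let $w$ and $x$ have the split form. The rows in $V(A)$ then depend only on $x$, those in $V(B)$ depend only on $w$, and the others depend on neither. So the integral is a function of $w$ times a function of $x$. It follows that $R_{uv}(\Pi)\ge(\delta_1/\delta_2)^2$ for any two split users. ∎

### B. No Privacy Analysis

In the exponent, these are the only two obstructions.

**Theorem 4.** In the model of Section II, suppose that for some $\alpha>0$ both of the following hold:

- $M\ge n^{2/\lambda+\alpha}$;
- $m^{\partial(A|B)}\,l^{\partial(B|A)}\ge n^{1+\alpha}$ for all ordered pairs of vertex-disjoint traps $A,B$.

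Then the system is fully exposed.

The main ingredient is an inequality for two profiles that come from the same chain. In the application, $n^{-t_e}$ is a transition probability, and $n^{b_i}$, $n^{b'_i}$ are the numbers of visits to $i$ by the two traces.

**Lemma 4.** Let $t:E\to[0,\infty)$ vanish on some edge of every row. Let $b,b'\in[0,\infty)^V$ be such that
$$a_e=(b_{i(e)}-t_e)_+,\qquad a'_e=(b'_{i(e)}-t_e)_+$$
are profiles, of heights $\gamma$ and $\beta$. Let $S$ and $S'$ be the edge sets of two walks from start states. Assume that the first walk visits every $i$ with $b_i>0$, and the second every $i$ with $b'_i>0$. Put $\hat a=\min(a,a')$ and
$$\Phi=2\sum_et_e+2\sum_{e\in S}(t_e-b_{i(e)})_++2\sum_{e\in S'}(t_e-b'_{i(e)})_++\tfrac12h(\hat a).$$
Then
$$\Phi\ge\min\Big\{\lambda\min(\gamma,\beta),\ \min_{A,B}\big[2\gamma\,\partial(A|B)+2\beta\,\partial(B|A)\big]\Big\},$$
where $A,B$ range over vertex-disjoint traps and an empty minimum is $\infty$.

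*Proof.* The row maxima of $a$, $a'$ and $\hat a$ are $b$, $b'$ and $\hat b=\min(b,b')$. For $s\ge0$, define
$$U_s=\{i:b_i-b'_i>s\},\qquad U'_s=\{i:b'_i-b_i>s\}.$$

***First Step: little flow crosses these sets.*** We claim that
$$a'_e=0\ \text{ and }\ a_e\le s\quad\text{for every edge entering or leaving }U_s.\tag{6}$$
Let $c$ and $c'$ be the maxima of $a$ and $a'$ on the entering edges. They are also the maxima on the leaving edges. An entering edge has its tail outside $U_s$, so $a_e\le a'_e+s$. Thus $c\le c'+s$. If $c'>0$, a leaving edge with $a'_e=c'$ has $a_e>c'+s$, a contradiction. This proves (6). The symmetric statement holds for $U'_s$.

Now $\hat a=a'$ on the rows in $U_0$, and $\hat a=a$ on the other rows. By (6), no cycle on which $a$ or $a'$ is positive crosses the boundary of $U_0$. By Lemma 3, $\hat a$ is a profile. Let $y\le\min(\gamma,\beta)$ be its height.

***Second Step: charging the edges that leave.*** Let $\ell_e$ be the measure of $\{s\ge0:e\text{ leaves }U_s\}$, and define $\ell'_e$ from $U'_s$. At most one of the two is positive. Write $i=i(e)$. We always have $t_e\ge\hat b_i-\hat a_e$.

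If $\ell_e>0$, then $\hat b_i=b'_i$, and (6) gives $\ell_e\le b_i-b'_i-a_e$. Hence $t_e\ge b_i-a_e\ge b'_i+\ell_e$. This yields both
$$t_e\ge\hat b_i-\hat a_e+\ell_e\qquad\text{and}\qquad(t_e-b'_i)_+\ge\ell_e.$$
The case $\ell'_e>0$ is symmetric.

Let $\varphi(s)$ be the number of edges leaving $U_s$, with those in $S'$ counted twice. Let $\varphi'(s)$ be the number leaving $U'_s$, with those in $S$ counted twice. Summing over edges and applying Lemma 3 to $\hat a$ gives
$$\Phi\ge\lambda y+2\int_0^\infty\varphi(s)\,ds+2\int_0^\infty\varphi'(s)\,ds.\tag{7}$$

***Third Step: extracting two traps.*** If $y=\min(\gamma,\beta)$, we are done. Otherwise, a state with $b_i=\gamma$ has $b'_i\le y$, so $U_s$ is nonempty for $s<\gamma-y$. Likewise, $U'_s$ is nonempty for $s<\beta-y$. Choose $s$ and $s'$ in these two ranges to minimize $\varphi$ and $\varphi'$, respectively.

Each $i\in U_s$ has an outgoing edge with $a_e=b_i>s$. By (6), this edge stays in $U_s$. Hence every terminal strongly connected component of the subgraph induced by $U_s$ is a trap, and all its exits leave $U_s$. The first walk visits $U_s$. Let $A$ be such a component that is reachable inside $U_s$ from the first state of $U_s$ it visits. Construct $B$ in the same way from $U'_{s'}$ and the second walk. These traps are vertex-disjoint.

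Suppose $A$ blocks $B$. Follow the second walk to its first visit to $U'_{s'}$, and continue inside $U'_{s'}$ to $B$. This route meets $V(A)\subseteq U_s$, necessarily before it reaches $U'_{s'}$. So $S'$ contains an edge leaving $U_s$. In all cases, then, $\varphi(s)\ge\partial(A|B)$. Similarly $\varphi'(s')\ge\partial(B|A)$. By (7),
$$\Phi\ge\lambda y+2(\gamma-y)\,\partial(A|B)+2(\beta-y)\,\partial(B|A).$$
The right side is affine in $y$. At both endpoints $y=0$ and $y=\min(\gamma,\beta)$, it is at least the claimed bound. ∎

*Proof of Theorem 4.* Truncate any trace longer than $\lceil n^{2/\lambda+1+\alpha}\rceil$ to that length. This preserves both hypotheses.

We use [6, Theorem 1], which states the following. Let the pairs $(W_u,X_u)$ be i.i.d. on a finite set, with a law that may depend on $n$. Let $Z$ be the matrix of square roots of their joint probabilities. If $\|Z\|_4^4:=\operatorname{tr}((ZZ^T)^2)=o(n^{-2})$, then $\Pi$ can be recovered w.h.p.

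We apply this after conditioning on all traces being typical for their owners. The conditioning event has probability $1-o(1)$ and keeps the users i.i.d. Up to a normalizing factor $1+o(1)$, the relevant matrix is $Z=\sqrt{\tilde Q}$ entrywise, where
$$\tilde Q(w,x)=\int f(p)P_p(w)P_p(x)\,\mathbf 1\{w,x\text{ are }p\text{-typical}\}\,dp.$$

***First Step: classes.*** To each typical triple $(p,w,x)$ assign a class $\tau=(\rho,\sigma,\sigma',S,S')$. The numbers $\rho_e$, $\sigma_i$ and $\sigma'_i$ are obtained by rounding
$$\max\{p(e),1/(m+l)\},\qquad1+\nu_i(x),\qquad1+\nu_i(w)$$
up to powers of two. The sets $S$ and $S'$ consist of the edges used by $x$ and $w$. There are $L^{O(1)}$ classes.

Write $\tilde Q=\sum_\tau Q_\tau$ accordingly, and put $Z_\tau=\sqrt{Q_\tau}$. Then $Z\le\sum_\tau Z_\tau$ entrywise. The Schatten norm $\|\cdot\|_4$ is monotone on nonnegative matrices, so $\|Z\|_4\le\sum_\tau\|Z_\tau\|_4$. It suffices to prove that $\max_\tau\|Z_\tau\|_4^4\le n^{-2-\alpha/4}$ for large $n$.

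***Second Step: a collision bound.*** By the AM–GM inequality and the symmetry $x\leftrightarrow x'$,
$$\begin{aligned}\|Z_\tau\|_4^4&=\sum_{w,w',x,x'}\sqrt{Q_\tau(w,x)Q_\tau(w',x')\,Q_\tau(w,x')Q_\tau(w',x)}\\&\le\sum_{w,w',x,x'} Q_\tau(w,x)Q_\tau(w',x')\,\mathbf 1\{Q_\tau(w,x')>0\}.\end{aligned}$$
This is at most the probability that users $1$ and $2$ are both typical of class $\tau$, with $W_1$ compatible with $X_2$.

Put $\hat\sigma_i=\min(\sigma_i,\sigma'_i)$. On this event, two applications of (2) give
$$\big|\sqrt{p_1(e)}-\sqrt{p_2(e)}\big|=O\big(L/\sqrt{\hat\sigma_{i(e)}}\big).$$
Both probabilities are also at most $\rho_e$. So, given $p_1$, the value $p_2(e)$ lies in an interval of length $O(L)\,\rho_e/\sqrt{1+\rho_e\hat\sigma_{i(e)}}$.

Now fix $p\le\rho$. For $x$ to be in class $\tau$, every $e\in S$ must occur among the first $\sigma_{i(e)}$ entries of its stack. A union bound over positions, applied to the edges with $\sigma_{i(e)}\rho_e<1$, bounds the probability of this by $\prod_{e\in S}\min(1,\sigma_{i(e)}\rho_e)$. The same argument applies to $w$.

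Set aside an edge of largest $\rho_e$ in each row, and call the others free. Integrating over $p_2$ and then over $p_1$ gives
$$\|Z_\tau\|_4^4\le n^{o(1)}\prod_{e\text{ free}}\frac{\rho_e^2}{\sqrt{1+\rho_e\hat\sigma_{i(e)}}}\ \prod_{e\in S}\min(1,\sigma_{i(e)}\rho_e)^2\prod_{e\in S'}\min(1,\sigma'_{i(e)}\rho_e)^2.\tag{8}$$

***Third Step: exponents.*** Take any sequence of nonempty classes. Pass to a subsequence on which $S$, $S'$ and the free edges are fixed, and on which, up to factors $n^{o(1)}$,
$$m=n^\gamma,\quad l=n^\beta,\quad\rho_e=n^{-t_e},\quad\sigma_i=n^{b_i},\quad\sigma'_i=n^{b'_i}.$$
The edges set aside have $\rho_e\ge1/|E|$, so $t_e=0$ on them. For any triple in the class, typicality gives $1+N_e(x)=n^{o(1)}(1+\sigma_{i(e)}\rho_e)$. Hence $(b_{i(e)}-t_e)_+$ is a profile of height $\gamma$. Likewise, $(b'_{i(e)}-t_e)_+$ is a profile of height $\beta$.

Lemma 4 therefore applies. Since $\sum_{e\text{ free}}\hat a_e=h(\hat a)$, the right side of (8) is $n^{-\Phi+o(1)}$. The hypotheses give $\Phi\ge2+\alpha\min(\lambda,2)\ge2+\alpha/2$. The sequence of classes was arbitrary, so the bound required in the first step follows. ∎

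## V. I.I.D. and Markov Chain Examples

We first compare the new exponents with $d$.

**Proposition 1.** Every graph satisfies $(d+1)/2\le\kappa\le d$ and $\lambda\le d/2$. Moreover, $\kappa=d$ if and only if vertex-disjoint cycles cover all states of out-degree at least two.

*Proof.* Every trap union satisfies
$$\partial F+h(F)=\sum_{i\in V(F)}(|E_i|-1)\le d,\tag{9}$$
and $h(F)=0$ exactly for disjoint unions of cycles. This gives the upper bound on $\kappa$ and its equality case. Taking $F=E$ gives $\lambda\le d/2$. Deleting the last ear of an ear decomposition of $G$ leaves a trap with $\partial F=1$ and $h(F)=d-1$, so $\kappa\ge(d+1)/2$. ∎

***I.i.d. traces with $k$ letters.*** A trap is a set of $j$ loops, with $\partial F=k-j$ and $h(F)=j-1$. No two traps are disjoint. The first user, a given user and the last user are exposed at
$$M=n^{1/(k-1)},\qquad n^{2/(k-1)},\qquad n^{4/(k-1)},$$
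respectively, where the middle value is that of [4]. For binary data these are $n$, $n^2$ and $n^4$.

***Two hubs.*** Join each of two hubs in both directions to $k\ge3$ leaves, and put a loop at one hub. Then $d=3k-1$. A trap union through $j$ leaves has at least $2j$ edges, so (9) gives $\kappa\le5k/2$. Two disjoint stars covering all leaves attain this value. Thus $\kappa$ can lie strictly between $d/2$ and $d$.

***Grids.*** Take a rectangular grid of size at least $2\times2$, with edges in both directions and a loop at every state. The loops give $\kappa=d$. A trap that misses a state has at least two exits, and a corner loop has exactly two. By (9), a spanning trap has $2\partial F+h(F)/2\ge d/2\ge4$. Hence $\lambda=4$, and the two-trap conditions follow from $M\ge n^{1/2+\alpha}$. The three thresholds are
$$n^{1/d},\qquad n^{2/d},\qquad n^{1/2}.$$
Enlarging the grid lowers the first two and leaves the last unchanged.

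***Two communities.*** Take two complete directed graphs with loops, each on $k\ge4$ states, and join them by one edge in each direction. Let every state be a start state, so that no trap blocks another.

A trap containing some but not all states of a community has at least $k-1$ exits. A loop at a state off the bridge has exactly $k-1$. By (9), every other trap has $2\partial F+h(F)/2\ge2+k(k-1)/2\ge2(k-1)$. So $\lambda=2(k-1)$. The two communities are disjoint traps with one exit each, which gives the strongest two-trap condition. Up to factors $n^{\alpha}$, full exposure holds exactly when
$$\min(m,l)\ge n^{1/(k-1)}\qquad\text{and}\qquad ml\ge n.$$
With $l=m$, the adversary needs about $n^{1/2}$ observations per user. With $l=n$, about $n^{1/(k-1)}$ suffice.

## VI. Conclusion

The boundary $\min(m,l)=n^{2/d}$ of [4] lies strictly between two others. Uniform anonymity ends at $\min(m,l)=n^{1/\kappa}$. An operator who wants to protect every user must change pseudonyms by this point, which is the square root of $n^{2/d}$ whenever every state has a loop. Full exposure begins on the boundary of the convex region
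$$\lambda\log\min(m,l)>2\log n,\qquad\partial(A|B)\log m+\partial(B|A)\log l>\log n\quad\text{for all disjoint traps }A,B,$$
in the $(\log m,\log l)$ plane.

These thresholds are determined in the exponent; we have not found their logarithmic factors. They use the assumption, made in [3], [4], that the prior density is bounded above and below up to the boundary of the parameter space. They also use a starting distribution that does not depend on the user. Stationary starts, and the number of exposed users between the two boundaries, remain open.
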